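# Which Additional Actions Give Fast Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neu and Zhivotovskiy showed that an option to abstain, priced slightly below a coin flip, makes the regret against finitely many binary experts independent of the horizon. They asked which additional actions have such an effect in convex optimization. We answer this question for actions that hedge between two points and cost the average of the two losses minus a discount $\psi$ of their difference. For every discount, dimension and horizon, we determine the minimax regret of online convex optimization up to universal constants. It stays bounded as the horizon grows if and only if $\int_0^1\lambda(s)\,ds/s<\infty$, where $\lambda(s)=\sup_{r\le s}r^2/\psi(r)$. Abstention passes this test, while the quadratic discount supplied by curvature fails it. For Lipschitz losses on any compact metric space $(K,\varrho)$, and under a mild condition on $\psi$, we show that the horizon-free regret is of the order of Talagrand's functional $\gamma_1(K,\lambda\circ\varrho)$. As a consequence, interval predictions achieve constant regret against some infinite-dimensional regression classes.

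## 1. Introduction

In online convex optimization, a learner and an environment play for $T$ rounds. In round $t$ the learner picks a point of a convex set $K\subset\mathbb R^d$, and the environment reveals a convex Lipschitz loss $f_t$. The regret against the best fixed point is of order $\sqrt T$ in the worst case (Zinkevich, 2003). The usual route to faster rates is curvature: for exp-concave losses, regret of order $d\log T$ is possible (Hazan, Agarwal, and Kale, 2007).

Neu and Zhivotovskiy (2020) found a different route in binary prediction with $N$ experts. They left the losses unchanged and gave the learner the reject option of Chow (1970), at a cost $c<\frac12$. The regret then drops from $\sqrt{T\log N}$ to $(\log N)/(1-2c)$. Their analysis makes the problem mixable, which suggests that abstention is a form of curvature. They left open how to characterize powerful additional actions in general convex problems, and asked for a closer study of the link with curvature.

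This paper addresses both questions. We view an abstention as a refusal to choose between two points, and let its price be a function of their losses $a$ and $b$. Every symmetric price that commutes with adding a constant to both losses has the form $\frac{a+b}2-\psi(|a-b|)$. It is nondecreasing in $a$ and $b$ exactly when $\psi$ is $\frac12$-Lipschitz. Accordingly, a *discount* is any nondecreasing $\frac12$-Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$.

> **The protocol of online optimization with discount $\psi$**
>
> In rounds $t=1,\dots,T$:
>
> 1. The learner selects two points $x_t,x_t'\in K$, possibly at random.
> 2. The environment reveals $f_t$, which it has chosen without seeing these points.
> 3. The learner pays $\widehat\ell_t=\frac12\big(f_t(x_t)+f_t(x_t')\big)-\psi\big(|f_t(x_t)-f_t(x_t')|\big)$.

The choice $x_t=x_t'$ is an ordinary action, and the comparator is restricted to ordinary actions. We write $R_T$ for the minimax value of
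$$
\mathbb E\Big[\sum_{t=1}^T\widehat\ell_t-\min_{u\in K}\sum_{t=1}^Tf_t(u)\Big],
$$
and call $R_\infty=\sup_TR_T$ the *horizon-free regret*.

Both routes to fast rates fit this protocol. *Chow's discount* $\psi(s)=(\frac12-c)s$ gives the price $(1-c)(a\wedge b)+c(a\vee b)$, which equals $c$ for two opposite binary predictions. For $\eta$-exp-concave losses, the midpoint of two points earns the discount $\eta^{-1}\log\cosh(\eta s/2)\approx\eta s^2/8$.

Some particular discounts have been studied before. The closest work is that of Bhaskara, Gollapudi, Im, Kollias, and Munagala (2023), whose learner may probe two points and play the better one. This is Chow's discount with $c=0$. They prove horizon-independent bounds for linear and convex losses, and we borrow their idea of using two independent samples to pay for the instability of an algorithm. Di Gregorio, Gupta, Leonardi, and Russo (2026) treat bounded convex losses with a budget of noisy probes, which corresponds to $c>0$. Van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2022) relate abstention to negative variance terms in regret bounds. In a separate line of work, multiscale methods give horizon-free bounds for contextual search (Liu, Paes Leme, and Schneider, 2021). The optimal order there and in inverse optimization is now known to be $\sqrt d$ (Sakaue, 2026a,b; Gupta et al., 2026). Those bounds require a hidden point that is consistent with the feedback, up to noise or corruption. We are not aware of an earlier result that determines which discounts give bounded regret.

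**Our contributions.** The main result, stated in Section 2, is that for every $\psi$, $d$ and $T$, the minimax regret for convex $1$-Lipschitz losses on the unit ball satisfies
$$
R_T\asymp\inf_{\delta>0}\Big\{\delta T+d\int_0^{1/\sqrt d}\sup_{0<r\le s}\frac{r^2}{\psi(r)\vee\delta}\,\frac{ds}s\Big\}.
$$
This gives a necessary and sufficient condition for bounded regret. It also shows that abstention is strictly stronger than curvature, although the two behave alike for finitely many experts. In Section 3 we drop convexity and characterize $R_\infty$ on every compact metric space. Section 4 contains the lower bounds. Section 5 extends the results to hedges among many points and to nonparametric regression.

**Notation.** The symbols $\wedge$ and $\vee$ denote minimum and maximum. The relations $\lesssim$ and $\asymp$ hide universal constants, unless stated otherwise. Balls $B(x,s)$ are closed, and $\|\cdot\|$ is the Euclidean norm.

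## 2. Algorithm and main result

The algorithm and the bounds are expressed through the functions
$$
\lambda_\delta(s)=\sup_{0<r\le s}\frac{r^2}{\psi(r)\vee\delta}\quad(\delta\ge0),\qquad\lambda=\lambda_0,
$$
with $\lambda_\delta(0)=0$. On two points whose losses differ by $r$, exponential weights with learning rate $\eta$ exceeds its mix loss by about $\eta r^2$. Thus $1/\lambda_\delta(s)$ is the largest learning rate that the discount can pay for at distance $s$, if we tolerate regret $\delta$ per round. The function $\lambda_\delta$ is nondecreasing, and the monotonicity of $\psi$ gives
$$
\lambda_\delta(2s)\le4\lambda_\delta(s).\tag{1}
$$

Since larger learning rates are affordable at shorter distances, we use one rate for each scale. The algorithm samples a point by a Markov chain with shrinking steps, and tilts each step by its own exponential weights. This is a form of algorithmic chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). On a tree, it is the nested rule of Martin et al. (2022).

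> **Algorithm 1: Nested exponential weights with hedging.**
>
> **Input:** a point $z_0$, Markov kernels $Q_1,\dots,Q_n$, and learning rates $\eta_1\le\dots\le\eta_n$.
>
> **In round $t$:**
>
> 1. Put $V_{t,n}=\sum_{j<t}f_j$, and for $k=n,\dots,1$ put
> $$V_{t,k-1}(z)=-\frac1{\eta_k}\log\int e^{-\eta_kV_{t,k}(y)}\,Q_k(z,dy).$$
> 2. Let $Z_0=z_0,Z_1,\dots,Z_n$ be the Markov chain with kernels $P_{t,k}(z,dy)\propto e^{-\eta_kV_{t,k}(y)}Q_k(z,dy)$.
> 3. Play two independent copies of $Z_n$.

With Gaussian kernels, this algorithm attains the following bound whenever it improves on $\sqrt T$.

**Theorem 1.** *Let $K$ be the unit ball of $\mathbb R^d$, and let the losses be convex and $1$-Lipschitz. For every discount $\psi$ and all $d,T\ge1$,*
$$
R_T\asymp\inf_{\delta>0}\{\delta T+J(\delta)\},\qquad J(\delta)=d\int_0^{1/\sqrt d}\lambda_\delta(s)\,\frac{ds}s.
$$
*The upper bound also holds for every closed convex subset of the ball.*

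Since $J(\delta)$ increases to $J(0)$ as $\delta\downarrow0$, letting $T\to\infty$ gives the characterization.

**Corollary 2.** *In this setting $R_\infty\asymp J(0)$. In every dimension, the regret is bounded in $T$ if and only if $\int_0^1\lambda(s)\,ds/s<\infty$.*

For Chow's discount, Theorem 1 reads $R_T\asymp\sqrt T\wedge\frac{\sqrt d}{1-2c}$. The table lists further cases, computed in Appendix A. In the table, $T$ is large given $d$ and $\psi$, and constants may depend on $\psi$.

| Order of $\psi(s)$ on $(0,1]$ | Order of $R_T$ |
|---|---|
| $s^p$, $1\le p<2$ | $d^{p/2}$ |
| $s^2\log^q(e/s)$, $q>1$ | $d\log^{1-q}(ed)$ |
| $s^2\log(e/s)$ | $d\log\log T$ |
| $s^2\log^q(e/s)$, $0\le q<1$ | $d\log^{1-q}T$ |
| $s^p$, $p>2$ | $T^{\frac{p-2}{2p-2}}(d\log T)^{\frac p{2p-2}}$ |

We prove the upper bound here and the lower bound in Section 4. Like Neu and Zhivotovskiy, we compare the learner's loss with a mix loss. Ours is
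$$
\widetilde\ell_t=V_{t+1,0}(z_0)-V_{t,0}(z_0).
$$
Its sum is bounded in the usual way. The proofs of Lemmas 3, 4 and 6 are in Appendix A.

**Lemma 3.** *Let $\nu_0$ be the point mass at $z_0$. For all distributions $\nu_1,\dots,\nu_n$ for which the integrals below are finite,*
$$
\sum_{t=1}^T\widetilde\ell_t\le\int\sum_{t=1}^Tf_t\,d\nu_n+\sum_{k=1}^n\frac1{\eta_k}\int\mathrm{KL}\big(\nu_k\,\|\,Q_k(z,\cdot)\big)\,\nu_{k-1}(dz).
$$

The difficulty lies in comparing $\widehat\ell_t$ with $\widetilde\ell_t$. There is a mixability gap at each of the $n$ scales, and a single pair of points must pay for all of them, with no factor depending on $n$. Moreover, the gaps must be bounded relative to the actual fluctuations of $f_t$, however small these are.

Let $W$ be a real random variable with variance $\sigma^2$, and put $D=W-\mathbb EW$. We call $W$ *$s$-regular* if
$$
\sigma\le s,\qquad\mathbb ED^4\le5s^2\sigma^2,\qquad\log\mathbb Ee^{-\eta D}\le2\eta^2\sigma^2\quad\text{for }0<\eta\le\frac1{3s}.
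$$

**Lemma 4.** *(a) A variable $W$ with values in an interval of length $s$ is $s$-regular. So is a variable that has all exponential moments and satisfies $\operatorname{Var}g(W)\le s^2\,\mathbb Eg'(W)^2$ whenever $g$ is smooth and $g,g'$ grow at most exponentially.*

*(b) If $W$ is $s$-regular, then $\operatorname{Var}W\le40\,\mathbb E(|W-a|\wedge s)^2$ for every $a\in\mathbb R$.*

Fix a round $t$, and define along the chain of that round
$$
W_k=V_{t+1,k}(Z_k)-V_{t,k}(Z_k).
$$
Then $W_0=\widetilde\ell_t$ and $W_n=f_t(Z_n)$. The next lemma is the main step of the analysis.

**Lemma 5.** *Let $s_k=2^{1-k}s_1$ and $0\le\delta\le s_1$. Let $\eta_k=1/(1000\,b_k)$, where the numbers $b_k$ are finite and satisfy*
$$
b_k\ge\lambda_\delta(s_k)\quad(k\ge1),\qquad b_{k-1}/2\le b_k\le b_{k-1}\quad(k\ge2).
$$
*Suppose that, for each $k$, both $W_k$ and $W_n$ are $s_k$-regular conditionally on $Z_0,\dots,Z_{k-1}$. Then $\mathbb E\widehat\ell_t\le\widetilde\ell_t+\delta$, where the expectation is over the draws of round $t$.*

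**Proof.** The sequence $\eta_k$ is nondecreasing and $\eta_ks_k$ is nonincreasing. Also $\eta_1s_1\le(\psi(s_1)\vee\delta)/(1000s_1)\le10^{-3}$.

Write $\mathbb E_k$ and $\operatorname{Var}_k$ for conditioning on $Z_0,\dots,Z_k$. The definitions of $V_{t,k-1}$ and $P_{t,k}$ give
$$
W_{k-1}=-\frac1{\eta_k}\log\mathbb E_{k-1}e^{-\eta_kW_k}.
$$
Put $D_k=W_k-\mathbb E_{k-1}W_k$, $\sigma_k^2=\mathbb E_{k-1}D_k^2$ and $a_k=\mathbb E_{k-1}W_k-W_{k-1}$. Jensen's inequality and regularity imply
$$
0\le a_k\le2\eta_k\sigma_k^2\le s_k/500.\tag{2}
$$
Let $A=\sum_ka_k$, so that $\mathbb EA=\mathbb EW_n-W_0$. Let $\Delta=|W_n-W_n'|$, where $W_n'$ comes from an independent copy of the chain. Since $\mathbb E\widehat\ell_t=\mathbb EW_n-\mathbb E\psi(\Delta)$, it suffices to show that $\mathbb EA\le\mathbb E[\psi(\Delta)\vee\delta]$.

We first bound the total variance of the scales $k,\dots,n$. We have
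$$
\sum_{j\ge k}D_j=W_n-W_{k-1}-\sum_{j\ge k}a_j,
$$
and the last sum lies in $[0,A\wedge s_k]$ by (2). The $D_j$ are martingale differences, so
$$
\mathbb E_{k-1}\sum_{j\ge k}\sigma_j^2\le2\operatorname{Var}_{k-1}W_n+2\,\mathbb E_{k-1}(A\wedge s_k)^2.
$$
Lemma 4(b) holds for every center $a$. We may therefore apply it conditionally with $a=W_n'$, however far apart the two chains are. This yields
$$
\sum_{j\ge k}\mathbb E\sigma_j^2\le80\,\mathbb E(\Delta\wedge s_k)^2+2\,\mathbb E(A\wedge s_k)^2.\tag{3}
$$

Next we combine the scales. With $\eta_0=0$, define
$$
\phi(r)=\sum_{k=1}^n(\eta_k-\eta_{k-1})(r\wedge s_k)^2.
$$
Multiply (3) by $\eta_k-\eta_{k-1}$, sum over $k$, and use (2):
$$
\mathbb EA\le2\sum_j\eta_j\,\mathbb E\sigma_j^2\le160\,\mathbb E\phi(\Delta)+4\,\mathbb E\phi(A).\tag{4}
$$

To bound $\phi(r)$ for $r>0$, let $m$ be the number of indices $k\le n$ with $s_k\ge r$. Since $\eta_ks_k^2$ at least halves at each step,
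$$
\phi(r)\le\eta_mr^2+2\eta_{m+1}s_{m+1}^2,
$$
where the last term is absent if $m=n$. For $0<v\le s_k$, the inequalities $b_k\ge\lambda_\delta(s_k)$ and $\eta_ks_k\le10^{-3}$ give
$$
\eta_kv^2\le10^{-3}\big((\psi(v)\vee\delta)\wedge v\big).
$$
Apply this to $(k,v)=(m,r)$ if $m\ge1$, and to $(m+1,s_{m+1})$ if $m<n$. As $s_{m+1}<r$, we obtain
$$
\phi(r)\le0.003\big((\psi(r)\vee\delta)\wedge r\big).
$$
Now (4) becomes $\mathbb EA\le0.48\,\mathbb E[\psi(\Delta)\vee\delta]+0.012\,\mathbb EA$, which proves the claim. ∎

Convexity enters through the following lemma. A Gaussian step of length about $s\sqrt d$ produces fluctuations of order only $s$, even after tilting. The same concentration property of regularized Gibbs measures is used in private optimization by Gopi, Lee, and Liu (2022).

**Lemma 6.** *Let $s_k=2^{1-k}s_1$ and $Q_k(z,\cdot)=\mathcal N(z,(s_k/4)^2I)$. If the losses are convex and $2$-Lipschitz on $\mathbb R^d$, then the regularity assumption of Lemma 5 holds.*

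**Proof of the upper bound in Theorem 1.** If $\delta>1/\sqrt d$, then $J(\delta)=1/(2\delta)$ and $\delta T+J(\delta)\ge\sqrt{2T}$. Online gradient descent gives the bound in this case. Assume therefore that $0<\delta\le s_1:=1/\sqrt d$.

We remove the constraint by a distance penalty, as in Cutkosky and Orabona (2018). Define
$$
\bar f_t(z)=\min_{x\in K}\{f_t(x)+\|z-x\|\}+\operatorname{dist}(z,K).
$$
This function is convex and $2$-Lipschitz, and it equals $f_t$ on $K$. It also satisfies $f_t(\Pi z)\le\bar f_t(z)$, where $\Pi$ is the projection onto $K$. We run Algorithm 1 on the losses $\bar f_t$ and play the projections of its two points. The price is monotone in both losses, so projecting cannot increase it.

Use $z_0=0$, the kernels of Lemma 6, and a depth $n\ge1$ with $2^{-n}\le\delta$. Set $b_1=\lambda_\delta(s_1)$ and $b_k=\lambda_\delta(s_k)\vee(b_{k-1}/2)$. Lemmas 5 and 6 give $\mathbb E\widehat\ell_t\le\widetilde\ell_t+\delta$ after every history.

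For $u\in K$, apply Lemma 3 with $\nu_k=\mathcal N(u,(s_k/4)^2I)$. Here $\mathrm{KL}(\nu_k\|Q_k(z,\cdot))=8\|z-u\|^2/s_k^2$. Its mean under $\nu_{k-1}$ is at most $8d$ for $k=1$, and equals $2d$ for $k\ge2$. Moreover, $\int\bar f_t\,d\nu_n\le f_t(u)+2^{-n}$. These bounds hold for every loss sequence and every $u$, so
$$
R_T\le2\delta T+8000\,d\sum_kb_k\le2\delta T+16000\,d\sum_k\lambda_\delta(s_k).
$$
By (1), $\lambda_\delta(s_k)\lesssim\int_{s_k/2}^{s_k}\lambda_\delta(s)\,ds/s$. Summing over $k$ completes the proof. ∎

## 3. Arbitrary metric spaces

We now let $(K,\varrho)$ be any compact metric space, and allow all $1$-Lipschitz losses. In this section we assume that $\psi(s)/s$ is nondecreasing, which holds for every convex discount. Then
$$
\lambda(as)\le a\lambda(s)\qquad(a\ge1).\tag{5}
$$
Thus $\lambda$ is either finite everywhere or infinite on all of $(0,\infty)$. In the second case, Lemma 10 below gives unbounded regret already on two points. In the first case, $\lambda$ is continuous on $(0,\infty)$ and subadditive, so $\lambda\circ\varrho$ is a metric.

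For a Borel probability measure $\mu$ on $(K,\varrho)$, put
$$
\Gamma(\mu,x)=\int_0^\infty\log\frac1{\mu\{y:\lambda(\varrho(x,y))\le v\}}\,dv,\qquad\gamma_1(K,\lambda\circ\varrho)=\inf_\mu\sup_{x\in K}\Gamma(\mu,x).
$$
This is the $\gamma_1$ functional in its majorizing-measure form (see Talagrand, 2014).

**Theorem 7.** *Suppose that $\psi(s)/s$ is nondecreasing and $\lambda$ is finite. For every compact metric space,*
$$
R_\infty\lesssim\gamma_1(K,\lambda\circ\varrho).
$$
*If in addition $\psi(s)\le s/4$ for all $s$, then $R_\infty\asymp\gamma_1(K,\lambda\circ\varrho)$.*

A discount thus acts on the problem by changing its metric. For Chow's discount, the extra condition means $c\ge\frac14$. Some such condition is needed, since on a two-point space $c=0$ gives zero regret.

Chow's discount only rescales the metric, so the regret is of order $\gamma_1(K,\varrho)/(1-2c)$. On $N$ points at mutual distance one, this recovers the rate $(\log N)/(1-2c)$. The quadratic discount $\eta s^2\wedge(s/4)$ puts all distinct points at distance at least $1/\eta$, so it gives unbounded regret on *every* infinite space.

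For the unit ball of $\mathbb R^d$, a volume comparison gives $\gamma_1(K,\lambda\circ\varrho)\asymp d\int_0^1\lambda(s)\,ds/s$. Comparing with Corollary 2, the whole benefit of convexity is to lower the upper limit of this integral from $1$ to $1/\sqrt d$.

Both halves of the proof use the following representation. Suppose that all balls of positive radius around $x$ have positive mass. Define a measure $m_x$ on $(0,\infty)$ by $m_x((s,\infty))=-\log\mu(B(x,s))$. Fubini's theorem gives
$$
\Gamma(\mu,x)=\int\lambda\,dm_x.\tag{6}
$$

**Proof of the upper bound in Theorem 7.** We may assume that $K$ has at least two points. Fix $\mu$ with $\sup_x\Gamma(\mu,x)<\infty$; then every ball of positive radius has positive mass. Let $\tau_k=2^{1-k}\operatorname{diam}K$. Run Algorithm 1 from any $z_0$, with $Q_k(z,\cdot)=\mu(\cdot\mid B(z,\tau_k))$.

Given $Z_{k-1}$, the chain ends in $B(Z_{k-1},2\tau_k)$. Hence $W_n$ lies in an interval of length $s_k:=4\tau_k$. So does $W_k$, since it is an iterated exponential mean of $W_n$. By Lemma 4(a) and (5), Lemma 5 applies with $\delta=0$ and $b_k=\lambda(s_k)$.

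For $u\in K$, take $\nu_k=\mu(\cdot\mid B(u,\tau_k/4))$ in Lemma 3. Every $z$ in the support of $\nu_{k-1}$ satisfies
$$
B(u,\tau_k/4)\subset B(z,\tau_k)\subset B(u,2\tau_k).
$$
The $k$th divergence is therefore at most $m_u((\tau_k/4,2\tau_k])$. For $s$ in this interval, (5) gives $b_k\le16\lambda(s)$, and each $s$ belongs to at most three such intervals. By (6),
$$
R_T\le T\tau_n/4+48000\sup_u\Gamma(\mu,u).
$$
Let $n\to\infty$ and optimize over $\mu$. ∎

## 4. Lower bounds

In both lower bounds, the environment confines the comparator to smaller and smaller sets, and collects regret at each scale. Its losses are random and do not depend on the learner's moves. Unused rounds are filled with the zero loss.

### 4.1 Convex losses

We start with one scale in one coordinate.

**Lemma 8.** *Let $I$ be an interval of length $s\ge4\delta>0$. There is a random sequence of at most $1\vee\frac{\lambda_\delta(s)}{16\delta}$ convex $1$-Lipschitz losses on $\mathbb R$, and a random interval $I'\subset I$ of length $s/8$, such that every learner satisfies*
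$$
\mathbb E\Big[\sum_t\widehat\ell_t-\max_{u\in I'}\sum_tf_t(u)\Big]\ge\frac{\lambda_\delta(s)}{400}.
$$

**Proof.** Choose $r\le s$ with $\lambda_\delta(s)=r^2/w$, where $w=\psi(r)\vee\delta$.

*Case 1: $r\ge4w$.* Use $m=\lfloor(r/4w)^2\rfloor$ rounds, so that $\frac12(r/4w)^2\le m\le\lambda_\delta(s)/(16\delta)$. Let $f_t(x)=\frac rs|x-z_t|$, where the $z_t$ are independent and uniform on the two endpoints of $I$.

Projecting the learner's points onto $I$ cannot increase the price. Each point of $I$ has expected loss $r/2$, and the losses of two such points differ by at most $r$. The learner therefore pays at least $m(r/2-w)$ in expectation.

The cumulative loss is affine on $I$. It equals $mr/2$ at the midpoint and has slope $rS/s$, where $S$ is a sum of $m$ independent signs. Let $I'$ be the eighth of $I$ at the better end. On $I'$, the cumulative loss is at most $mr/2-\frac38r|S|$. Khintchine's inequality gives $\mathbb E|S|\ge\sqrt{m/2}$ (Szarek, 1976), and $mw\le r\sqrt m/4$. The expectation in the lemma is thus at least
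$$
\Big(\frac3{8\sqrt2}-\frac14\Big)r\sqrt m\ge\frac{0.015\,r^2}{4\sqrt2\,w}\ge\frac{\lambda_\delta(s)}{400}.
$$

*Case 2: $r<4w$.* Now $\lambda_\delta(s)\le4s$, and one round suffices. Choose $I'$ uniformly among the left, central and right subintervals of length $s/8$, and use the loss $\operatorname{dist}(\cdot,I')$. The open $5s/32$-neighborhoods of these intervals are disjoint, so the learner's two points miss one of them. The price is at least the smaller of the two losses. Its expectation is therefore at least $5s/96\ge\lambda_\delta(s)/400$. ∎

**Proof of the lower bound in Theorem 1.** Put $l_j=8^{-j}/\sqrt d$ and $\Sigma(\delta)=d\sum_{j\ge0}\lambda_\delta(l_j)$. This function is positive, continuous, nonincreasing, and at most $2/\delta$. Hence some $\delta>0$ satisfies $\delta T=\Sigma(\delta)$. Since $J(\delta)\le\Sigma(\delta)\log8$, it suffices to show that $R_T\gtrsim\Sigma(\delta)$.

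Suppose first that $l_0\ge4\delta$. Start from the cube $[0,l_0]^d\subset K$. In each coordinate, apply Lemma 8 successively to nested intervals of all lengths $l_j\ge4\delta$. For these lengths, $\lambda_\delta(l_j)\ge2l_j\ge8\delta$. The total number of rounds is therefore at most $\Sigma(\delta)/(8\delta)\le T$.

The omitted scales satisfy $\lambda_\delta(l_j)\le l_j^2/\delta\le4l_j$. They sum to at most $4l_0/7\le\lambda_\delta(l_0)$, so the scales we use account for at least half of $\Sigma(\delta)$. A point of the final box belongs to every selected interval, in the corresponding coordinate. Thus $R_T\ge\Sigma(\delta)/800$.

Suppose now that $l_0<4\delta$. Then $\Sigma(\delta)\le2/\delta\le8\sqrt d$ and $\Sigma(\delta)^2=\delta T\,\Sigma(\delta)\le2T$. Put $d'=d\wedge T$ and $s=1/\sqrt{d'}$. In each of $d'$ coordinates, apply Lemma 8 once to $[0,s]$, with $s/4$ in place of $\delta$. Since $2s\le\lambda_{s/4}(s)\le4s$, each application takes one round. We get $R_T\ge\sqrt{d'}/200\gtrsim\Sigma(\delta)$. ∎

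### 4.2 Metric spaces

The function $\lambda$ may vary very slowly, so we cannot afford to lose a fixed amount of entropy at every scale. The following result avoids such a loss. Our use of it follows its authors' derivation of the majorizing measure theorem.

**Lemma 9** (Mendel and Naor, 2013, with $\varepsilon=\frac12$). *There is a universal constant $L\ge1$ with the following property. For every probability measure $\mu$ on a finite metric space $(K',\varrho)$, there are a subset $S$, an ultrametric $\varrho^*$ on $S$ with $\varrho\le\varrho^*\le L\varrho$, and a probability measure $\nu$ on $S$, such that*
$$
\nu(B(x,s))\le\mu(B(x,Ls))^{1/2}\qquad(x\in K',\ s>0).
$$

The next lemma converts entropy into regret. Let $h$ denote the binary entropy in nats.

**Lemma 10.** *Suppose that $\psi(s)/s$ is nondecreasing. Let $A,A'\subset K$ be at distance at least $r>0$, and let $0<\beta\le\frac34$ satisfy $\psi(r)\le\beta r/3$. Let $U$ be a hidden random point of $A\cup A'$ with $\mathbb P(U\in A)=p$. There is a finite random sequence of $1$-Lipschitz losses, depending on $U$ only through the event $\{U\in A\}$, such that every learner satisfies*
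$$
\mathbb E\sum_t\big(\widehat\ell_t-f_t(U)\big)\ge\frac{r\,h(p)}{60\beta}.
$$

**Proof.** The function $g=(r-\operatorname{dist}(\cdot,A))\vee0$ equals $r$ on $A$ and $0$ on $A'$. Put $f_t=\epsilon_tg$. Given $U$, the signs $\epsilon_t$ are independent, with mean $-\beta$ if $U\in A$ and mean $\beta$ otherwise.

Condition on the past, and let $q$ be the posterior probability of $A$. We may assume that $q\le\frac12$. Indeed, subtracting the constant $r\epsilon_t$ from $f_t$ preserves the regret and exchanges the roles of $A$ and $A'$.

Let $a\le b$ be the values of $g$ at the learner's two points. Since $\psi(b-a)\le\beta(b-a)/3$, the expected price is
$$
\beta(1-2q)\frac{a+b}2-\psi(b-a)\ge\beta(b-a)\Big(\frac16-q\Big)\ge-\frac23\beta rq.
$$
The expected loss of $U$ is $-\beta rq$. The expected regret of the round is thus at least $\beta rq/3$.

Relative entropy is at most the $\chi^2$ divergence. Hence the information that $\epsilon_t$ gives about $\{U\in A\}$ is at most
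$$
\frac{4q(1-q)\beta^2}{1-\beta^2(1-2q)^2}\le10q\beta^2.
$$
By the chain rule, the expected regret of $m$ rounds is at least $r/(30\beta)$ times the mutual information between $\{U\in A\}$ and $\epsilon_1,\dots,\epsilon_m$. This information tends to $h(p)$ as $m\to\infty$, so a large enough $m$ works. ∎

**Proof of the lower bound in Theorem 7.** Fix a finite set $K'\subset K$. For probability measures $\mu$ on $K'$, the value $\Gamma(\mu,x)\in[0,\infty]$ is continuous in $\mu$, and it is finite exactly when $\mu(\{x\})>0$. The closed sets
$$
\Big\{\mu:\Gamma(\mu,x)=\min_{y\in K'}\Gamma(\mu,y)\Big\},\qquad x\in K',
$$
therefore satisfy the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma. A common point of these sets is a measure $\mu$ for which $\Gamma(\mu,\cdot)$ is constant on $K'$. Call this constant $G(K')$.

Apply Lemma 9 to $\mu$, and discard the points of $S$ with zero $\nu$-mass. Define $m_x^*$ like $m_x$, but from $\nu$ and $\varrho^*$. Then $m_x^*((s,\infty))\ge\frac12m_x((Ls,\infty))$. By (5) and (6),
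$$
\int\lambda\,dm_x^*\ge\frac12\int\lambda(s/L)\,m_x(ds)\ge\frac{G(K')}{2L}\qquad(x\in S).\tag{7}
$$

The environment draws $U\sim\nu$ and descends the tree of $\varrho^*$-balls. Suppose that the learner has been told that $U$ lies in a ball $B$ of $\varrho^*$-diameter $\Delta_B>0$. The children of $B$ are at mutual $\varrho$-distance at least $\Delta_B/L$. Choose $r\le\Delta_B/L$ with $r^2/\psi(r)\ge0.9\,\lambda(\Delta_B/L)$, and set $\beta=3\psi(r)/r\le\frac34$.

The environment examines the children in a fixed order. For each child $A$, it applies Lemma 10 with $A'$ equal to the union of the remaining children, and then announces whether $U\in A$. This yields expected regret at least $\lambda(\Delta_B)h(p)/(200L)$, where $p$ is the current conditional probability of $A$. The announcements can only help the learner. After each of them, the posterior is $\nu$ conditioned on the answers.

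Once the child $B^+$ containing $U$ is known, the environment continues inside it. The whole procedure has bounded length. By the chain rule for entropy and (7),
$$
R_\infty\ge\frac1{200L}\,\mathbb E\sum_{B\ni U,\ \Delta_B>0}\lambda(\Delta_B)\log\frac{\nu(B)}{\nu(B^+)}=\frac1{200L}\,\mathbb E\int\lambda\,dm_U^*\ge\frac{G(K')}{400L^2}.
$$

Finally, take finite nets $K_j$ of $K$ whose mesh tends to zero, and let $\mu_j$ be the corresponding measures. Pass to a subsequence along which $\mu_j$ converges weakly to some $\mu$. Given $x\in K$, choose $x_j\in K_j$ with $x_j\to x$. Closed balls satisfy $\mu(B(x,s))\ge\limsup_j\mu_j(B(x_j,s))$ for every $s\ge0$. Fatou's lemma now gives
$$
\Gamma(\mu,x)\le\liminf_jG(K_j)\le400L^2R_\infty.\qquad∎
$$

## 5. Extensions

We first show that hedging among more than two points does not change the answer for marginal discounts. We then apply the results to regression.

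### 5.1 Hedging among many points

Let the learner choose any finitely supported distribution on $K$. The price is $\rho(Y)$, where $Y$ is the loss of a point drawn from that distribution. We assume that $\rho$ depends only on the law of $Y$ and has three properties:

- $\rho(0)=0$, and $\rho(Y+a)=\rho(Y)+a$ for constants $a$.
- If $Y\le Y'$, then $\rho(Y)\le\rho(Y')$.
- A mean-preserving spread of $Y$ does not increase $\rho$.

One example is the mix loss $-\eta^{-1}\log\mathbb Ee^{-\eta Y}$. Another is any convex combination of $\mathbb EY$ and the expected minimum of $k$ independent copies of $Y$. Define $\psi(s)=-\rho(s\epsilon/2)$, where $\epsilon$ is a fair sign. The three properties make $\psi$ a discount.

**Corollary 11.** *If $\psi(s)\le s/8$ for $s\le2$, then Theorem 1 and Corollary 2 hold for the game with price $\rho$.*

**Proof.** Uniform distributions on two points reproduce our protocol, which gives the upper bound.

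If $Y$ lies in an interval of length $r$, then $r\epsilon$ is a mean-preserving spread of $Y-\mathbb EY$. Hence $\rho(Y)\ge\mathbb EY-\bar\psi(r)$, where $\bar\psi(r)=\psi(2r)$. Case 1 of Lemma 8 uses only this inequality and the monotonicity of the price, so it holds with $\bar\psi$ in place of $\psi$.

All intervals in Section 4.1 have length at most one, and $\bar\psi(r)\le r/4$ for $r\le1$. The ratio $r^2/(\bar\psi(r)\vee\delta)$ is then increasing up to $r=4\delta$. We can thus choose a maximizer $r\ge4\delta$, and Case 2 never occurs. The lower bound follows with $\lambda_\delta(2s)/4\ge\lambda_\delta(s)/4$ in place of $\lambda_\delta(s)$. ∎

The power of such an action is therefore determined by the price it assigns to a fair coin. In particular, a learner who is charged only the mix loss, with $\eta\le\frac12$, still has regret of order $(d/\eta)\log T$ for large $T$.

### 5.2 Regression with intervals

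Let $\mathcal H$ be a class of real functions that is compact in the supremum norm, with covering numbers $\mathcal N(s)$. In round $t$ the learner sees an instance $\xi_t$ and predicts an interval $[a_t,b_t]$. It then sees an arbitrary outcome $y_t$ and pays
$$
\operatorname{dist}(y_t,[a_t,b_t])+c\,(b_t-a_t).
$$
Up to scaling, this is the interval score of Winkler (1972). For binary outcomes, the interval $[0,1]$ is exactly Chow's abstention. A comparator $g\in\mathcal H$ pays $|g(\xi_t)-y_t|$.

**Corollary 12.** *For $0\le c<\frac12$ and every $T$, the minimax regret of this game satisfies*
$$
R_T\lesssim\frac{\gamma_1(\mathcal H,\|\cdot\|_\infty)}{1-2c}\lesssim\frac1{1-2c}\int_0^\infty\log\mathcal N(s)\,ds.
$$

**Proof.** The losses $g\mapsto|g(\xi_t)-y_t|$ are $1$-Lipschitz on $\mathcal H$. Apply Theorem 7 with Chow's discount, and predict the interval spanned by the two selected functions at $\xi_t$. Let $a\le b$ be their losses. The interval costs $(1-c)a+cb$ if it misses $y_t$. Otherwise it costs $c(a+b)\le(1-c)a+cb$. The second inequality is the standard entropy bound, obtained by mixing uniform measures on dyadic nets. ∎

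For a Hölder ball of smoothness $\alpha$ on $[0,1]^m$, we have $\log\mathcal N(s)=O(s^{-m/\alpha})$ (Kolmogorov and Tikhomirov, 1959). If $\alpha>m$, charging $0.49$ per unit of width therefore gives bounded regret on arbitrary data. With point predictions, the regret is of order $\sqrt T$. Even the square loss gives $T^{m/(m+2\alpha)}$ (Rakhlin and Sridharan, 2014).

The threshold $m$ cannot be lowered. For $\alpha<m$, placing $T$ disjoint bumps with random signs forces regret of order at least $c\,T^{1-\alpha/m}$, even on noiseless data.

## 6. Concluding remarks and directions of future research

The power of a hedging action is described by one function, $\lambda$. Up to constants, $\lambda(s)$ is the regret paid for one nat of information about the comparator at resolution $s$. A finite set of binary experts has a single resolution, so there abstention and curvature look the same. A continuum has infinitely many. Curvature charges the same amount at each of them, while the charges under abstention form a geometric series.

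Several questions remain. Algorithm 1 evaluates nested integrals, and we do not know whether its guarantees can be matched in polynomial time. Our characterization covers prices that depend on the selected points only through their losses. Actions available only in part of the domain would need a local version of $\lambda$. Finally, it would be interesting to determine the regret for convex losses on each individual convex body, as Theorem 7 does for Lipschitz losses on each metric space.

## Appendix A. Omitted proofs

### Proof of Lemma 3

Since $V_{1,0}=0$, the mix losses sum to $V_{T+1,0}(z_0)$. The Gibbs variational inequality gives, for every $z$,
$$
V_{T+1,k-1}(z)\le\int V_{T+1,k}\,d\nu_k+\frac1{\eta_k}\mathrm{KL}\big(\nu_k\,\|\,Q_k(z,\cdot)\big).
$$
Integrate against $\nu_{k-1}$ and sum over $k$. ∎

### Proof of Lemma 4

(a) In the bounded case, $|D|\le s$. The first two conditions are immediate. The third follows from $e^z\le1+z+z^2$ for $|z|\le1$.

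In the other case, the assumed inequality applied to $D$ and $D^2$ gives $\sigma\le s$ and $\mathbb ED^4\le\sigma^4+4s^2\sigma^2\le5s^2\sigma^2$. Let $Y=e^{-\eta D}-1$, and let $\kappa$ be its standard deviation. From $0\le e^z-1-z\le z(e^z-1)$ we get
$$
0\le\mathbb EY\le\operatorname{Cov}(-\eta D,Y)\le\eta\sigma\kappa.
$$
In particular, $\|Y\|_2\le\frac43\kappa$ when $\eta s\le\frac13$. As a function of $D$, the variable $Y+\eta D$ has derivative $-\eta Y$. Its standard deviation is therefore at most $\eta s\|Y\|_2\le\frac49\kappa$. It follows that $\kappa\le\eta\sigma+\frac49\kappa$, so $\kappa\le2\eta\sigma$. Hence $\log\mathbb Ee^{-\eta D}\le\mathbb EY\le2\eta^2\sigma^2$.

(b) Write $Y=W-a=D+b$. If $|b|>2s$, Chebyshev's inequality gives $|Y|\ge(2-\sqrt2)s\ge s/2$ with probability at least $\frac12$. Then $\mathbb E(|Y|\wedge s)^2\ge s^2/8\ge\sigma^2/8$.

If $|b|\le2s$, then $\mathbb EY^4\le8(\mathbb ED^4+b^4)\le40s^2\,\mathbb EY^2$. Take expectations in the elementary inequality $y^2\le(y^2\wedge20s^2)+y^4/(80s^2)$. This gives
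$$
\sigma^2\le\mathbb EY^2\le2\,\mathbb E(Y^2\wedge20s^2)\le40\,\mathbb E(|Y|\wedge s)^2.\qquad∎
$$

### Proof of Lemma 6

Let $V$ be convex and Lipschitz, and let $Q(z,\cdot)=\mathcal N(z,\tau^2I)$. Define
$$
\mathcal TV(z)=-\frac1\eta\log\int e^{-\eta V(y)}Q(z,dy),\qquad P(z,dy)\propto e^{-\eta V(y)}Q(z,dy).
$$
The function $\mathcal TV$ is Lipschitz. It is also convex, because convolution preserves log-concavity (Prékopa, 1973). By induction, every $V_{t,k}$ is convex and Lipschitz.

Since $V$ is Lipschitz, $P(z,\cdot)$ has Gaussian tails around $z$, uniformly in $z$. This justifies the calculations below for locally Lipschitz $g$ such that $g$ and $\nabla g$ grow at most exponentially.

The measure $P(z,\cdot)$ is $\tau^{-2}$-strongly log-concave. It therefore satisfies the Poincaré inequality (Brascamp and Lieb, 1976)
$$
\operatorname{Var}_{P(z,\cdot)}g\le\tau^2\,P\|\nabla g\|^2(z).\tag{8}
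$$
For a unit vector $v$, differentiation gives $\langle v,\nabla Pg(z)\rangle=\tau^{-2}\operatorname{Cov}_{P(z,\cdot)}(g,\langle v,\cdot\rangle)$. Apply the Cauchy–Schwarz inequality, and then (8) to both factors. We obtain
$$
\|\nabla Pg\|^2\le P\|\nabla g\|^2.\tag{9}
$$

Now let $V$ and $V'$ be convex and Lipschitz, and suppose that $V'-V$ is $2$-Lipschitz. Let $P^\theta$ be the kernel associated with the convex function $(1-\theta)V+\theta V'$. Differentiating in $\theta$ shows that
$$
\mathcal TV'-\mathcal TV=\int_0^1P^\theta(V'-V)\,d\theta.
$$
By (9), this difference is $2$-Lipschitz. Backward induction on $k$ shows that $V_{t+1,k}-V_{t,k}$ is $2$-Lipschitz for every $k$.

Put $\tau_k=s_k/4$ and $g_j=P_{t,j+1}\cdots P_{t,n}g$, with $g_n=g$. The martingale decomposition of the variance, followed by (8) and (9), gives
$$
\operatorname{Var}_{k-1}g(Z_n)=\sum_{j=k}^n\mathbb E_{k-1}\operatorname{Var}_{j-1}g_j(Z_j)\le\Big(\sum_{j=k}^n\tau_j^2\Big)\mathbb E_{k-1}\|\nabla g(Z_n)\|^2.
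$$
Given $Z_0,\dots,Z_{k-1}$, both $Z_k$ and $Z_n$ thus satisfy a Poincaré inequality with constant $\frac43\tau_k^2$. The variables $W_k$ and $W_n$ are $2$-Lipschitz functions of them. They satisfy the inequality of Lemma 4(a) with constant $\frac{16}3\tau_k^2\le s_k^2$, and so are $s_k$-regular. ∎

### The examples after Corollary 2

Constants in this paragraph may depend on $\psi$. In the first four rows of the table, $r^2/\psi(r)$ is equivalent to a nondecreasing function. Hence
$$
\lambda_\delta(s)\asymp\frac{s^2}{\psi(s)}\wedge\frac{s^2}\delta.
$$
The first two rows follow by evaluating $J(0)$.

In the next two rows, the two terms of this minimum cross where $\log(1/s)\asymp\log(1/\delta)$. For small $\delta$, this gives $J(\delta)\asymp d\log\log(1/\delta)$ and $J(\delta)\asymp d\log^{1-q}(1/\delta)$, respectively. The choice $\delta=1/T$ is optimal up to constants.

For $p>2$, we have $\lambda_\delta(s)\asymp(s^2/\delta)\wedge\delta^{2/p-1}$. Hence $J(\delta)\asymp d\,\delta^{2/p-1}\log(1/\delta)$ for small $\delta$. Balancing this against $\delta T$ gives the last row.
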